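# Query Lower Bounds for Penalty Methods in Constrained Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a penalty function are needed to sample from a convex body $\mathcal C\subset\mathbb R^d$. Gürbüzbalaban, Hu and Zhu report $\tilde{\mathcal O}(d)$ and $\tilde{\mathcal O}(\sqrt d)$ iterations for overdamped and underdamped Langevin algorithms penalized by the squared distance to $\mathcal C$. To avoid projections, they propose other smooth convex penalties. We show that no algorithm attains the rate $\sqrt d$ in that generality. Suppose that $\mathcal C$ contains the unit ball and has bounded covariance, and that the penalty is convex, $\mathcal O(1)$-smooth and within a factor $1-\tau$ of the squared distance everywhere. Then every randomized algorithm needs $\tilde\Omega(\tau^{2/5}d^{4/5})$ first-order queries in the worst case to sample uniformly from $\mathcal C$. This holds at constant accuracy, in total variation or 2-Wasserstein distance, even from a warm start. If the ratio of the outer and inner radii is bounded, the lower bound is $\tilde\Omega(\tau^{2/7}d^{4/7})$. On our examples, exact projections need quadratically fewer queries. For the exact squared distance, we prove an $\tilde\Omega(d)$ lower bound for algorithms whose queries stay in the typical set of the penalized target.

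## 1. Introduction

Let $\mathcal C\subset\mathbb R^d$ be a convex body. Constrained sampling asks for a random point with density $\pi(x)\propto e^{-f(x)}1_{\mathcal C}(x)$. A penalty method runs an unconstrained sampler on
$$\pi_\delta(x)\propto\exp\left(-f(x)-S(x)/\delta\right),\qquad x\in\mathbb R^d,\tag{1}$$
where $S\ge0$ vanishes exactly on $\mathcal C$ and $\delta>0$ is small. The usual penalty is the squared distance $\delta_{\mathcal C}(x)^2$. Its gradient is $2(x-\mathcal P_{\mathcal C}(x))$, where $\mathcal P_{\mathcal C}$ is the Euclidean projection.

Gürbüzbalaban et al. (2024) analyze two such methods, penalized Langevin dynamics (PLD) and penalized underdamped Langevin Monte Carlo (PULMC). For error $\varepsilon$ in total variation (TV), they state complexities of $\tilde{\mathcal O}(d/\varepsilon^{10})$ for PLD and, for a smooth boundary, $\tilde{\mathcal O}(\sqrt d/\varepsilon^7)$ for PULMC. The hidden constants depend on $\mathcal C$. Their Section 2.4 observes that the penalty approach does not need the squared distance itself. A smooth convex penalty with an error bound controls the bias of $\pi_\delta$ equally well, and it may be computable without projections.

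This raises a question about the information that a penalty carries. If $S$ is convex, smooth and comparable to the squared distance, can any algorithm sample from $\mathcal C$ with about $\sqrt d$ evaluations of $S$ and $\nabla S$? We show that the answer is no, already for $f=0$.

### 1.1 Our Approach and Contributions

We construct a body with $N$ constraints, each tilted slightly towards one end of a distinguished coordinate. A sample indicates which tilt is in the majority, so a sampler must inspect $\Omega(N)$ constraints. The difficulty is that one gradient of a smooth penalty can involve all the constraints at once. We prevent this in three steps.

First, we cut off the points that are close to more than about $\sqrt N$ of the constraints, which removes little volume. Second, we give the constraints a common slack that is cheap to increase. Projections of nearby points then use the slack and meet only $\mathcal O(\log N)$ new constraints. The entropy of the remaining $d-N-1$ coordinates holds the slack in place. Third, we design a penalty that carries no information about the tilts at distant points.

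Our contributions are the following.

- For bodies that contain the unit ball and have bounded covariance, we prove a lower bound of $\tilde\Omega(\tau^{2/5}d^{4/5})$ queries to a penalty of relative accuracy $\tau$ (Theorem 2.8). This exceeds $\sqrt d$ polynomially for $\tau=d^{-\kappa}$ with any $\kappa<3/4$.
- For bodies between the balls of radii $1$ and $7$, we obtain $\tilde\Omega(d^{4/7})$ at fixed $\tau$. Thus the rate $\sqrt d$ fails even if its constant may depend arbitrarily on the two radii.
- We determine the complexity of our examples up to a logarithm. It is $\tilde\Theta(N)$ with an accurate penalty and $\Theta(\sqrt N)$ with exact projections (Proposition 2.10).
- For the exact squared distance, a sampler must make $\tilde\Omega(d)$ queries or leave the region where $\pi_\delta$ concentrates (Theorem 2.11 and Corollary 2.12).

| Result | Oracle | Bodies | Queries |
|---|---|---|---|
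| PLD (Gürbüzbalaban et al., 2024) | Projection | Convex† | $\tilde{\mathcal O}(d)$ |
| PULMC (Gürbüzbalaban et al., 2024) | Projection | Smooth boundary† | $\tilde{\mathcal O}(\sqrt d)$ |
| Kook et al. (2024), warm start | Membership | Bounded covariance | $\tilde{\mathcal O}(d^2)$ |
| Theorem 2.8 | Accurate penalty | Bounded covariance | $\tilde\Omega(d^{4/5})$ |
| Theorem 2.8 | Accurate penalty | Bounded outer radius | $\tilde\Omega(d^{4/7})$ |
| Theorem 2.11 | Projection, within distance $\tilde{\mathcal O}(1/d)$ | Bounded covariance | $\tilde\Omega(d)$ |

*Table 1: Dimension dependence at constant accuracy, for bodies containing the unit ball. †The hidden constants depend on the body.*

### 1.2 Related Work

Projected and penalized Langevin algorithms were analyzed by Bubeck et al. (2018) and Brosse et al. (2017). Dang and Liang (2025) implement the proximal sampler with a projection oracle.

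The closest lower bounds are those of Chewi et al. (2024). They show that sampling a Gaussian with condition number $\kappa$ takes $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ gradient queries. An ellipsoid that contains the unit ball and has bounded covariance corresponds to $\kappa=\mathcal O(d)$, where this bound is $\tilde{\mathcal O}(\sqrt d)$. Their instances hide an ill-conditioned covariance, whereas ours are small perturbations of a known body and come with a warm start. Zhou and Suzuki (2026) give further lower bounds for unconstrained sampling.

For membership oracles, Goyal et al. (2015) prove a nearly linear lower bound for sampling and Vempala (2026) a nearly quadratic one. These do not transfer to penalty oracles, which are stronger.

Several of our tools have precedents. Ge et al. (2020) use biased coins in lower bounds for normalizing constants. Guzmán and Nemirovski (2015) transfer nonsmooth optimization lower bounds to smooth functions by local smoothing. Breaking ties with random offsets goes back to Mulmuley et al. (1987). Our leave-one-out count resembles the sampling lemma of Gärtner and Welzl (2001), and our use of posterior means resembles the decision-tree inequality of O'Donnell and Servedio (2007). We prove the versions that we need.

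Notation is collected in Appendix A. All proofs are in Appendix C.

## 2. Main Results

Throughout, $f=0$, so $\pi$ is uniform on $\mathcal C$. We write $\mathbb B$ for the unit ball. Fix $\tau\in(0,1/2]$, $R\in[7,\infty]$ and $\Lambda\ge20$.

**Assumption 2.1.** *The penalty $S$ is convex and $14$-smooth, and for every $x\in\mathbb R^d$,*
$$(1-\tau)\,\delta_{\mathcal C}(x)^2\le S(x)\le\delta_{\mathcal C}(x)^2,\qquad \left\|x-\tfrac12\nabla S(x)-\mathcal P_{\mathcal C}(x)\right\|\le2\sqrt\tau\,\delta_{\mathcal C}(x).$$

**Assumption 2.2.** *The convex body satisfies $\mathbb B\subseteq\mathcal C\subseteq R\mathbb B$ and $\mathrm{Cov}(\pi)\preceq\Lambda I_d$.*

Assumption 2.1 implies the metric subregularity condition in Section 2.4 of Gürbüzbalaban et al. (2024), with constant $2$. It also says that $\nabla S$ computes the projection up to a relative error.

A distribution $\mu$ is a *warm start* if $d\mu/d\pi\le e^{53}$; we have not optimized any constant. A distribution $\nu$ is *accurate* if
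$$\mathrm{TV}(\nu,\pi)\le1/10\qquad\text{or}\qquad\mathcal W_2(\nu,\pi)\le1/10.$$

A *sampler* is a randomized algorithm that receives one point from a warm start, makes adaptive oracle queries, and outputs a point. Its output law must be accurate for every admissible instance and every warm start. Computation between queries is unrestricted. A *penalty query* at $x$ returns $(S(x),\nabla S(x))$, and a *projection query* returns $\mathcal P_{\mathcal C}(x)$.

### 2.1 A Family of Hard Constraint Sets

Let $N_0$ be a sufficiently large absolute constant. Take an integer $N$ and a real number $b$ with
$$N_0\le N\le d/24,\qquad b\ge8N/d.\tag{2}$$
Write $x=(y,z,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^n$, where $n=d-N-1$. Set
$$\alpha=10^{-4},\qquad M=\lceil\sqrt N\rceil,\qquad\theta=\frac{\alpha b}{\sqrt N},\qquad a=\frac{2N}{(n-1)b},\qquad t=t(w)=\frac{2-\|w\|}{a}.$$
The concave function $t$ is the common slack. By (2),
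$$a\le\frac{4N}{bd},\qquad\frac1a\ge1+3b,\qquad(M+3)\theta\le b,\qquad\theta\le\frac b{100}.\tag{3}$$

The unknown parameter is $\omega=(\omega_1,\dots,\omega_N)$, where $\omega_i=(u_i,\sigma_i)$ belongs to the finite set
$$\Omega=\{k/M:k\in\mathbb Z,\ |k|\le M\}\times\{-1,1\}.$$
Put $\ell_i(y)=u_i+\sigma_iy$. We define $\mathcal C_\omega$ by the convex constraints
$$|y|\le1,\qquad\|z\|\le1+3b\sqrt N,\qquad t\ge b/2,\qquad z_i\ge-t\quad(1\le i\le N),\tag{4}$$
$$\sum_{i=1}^N\big(z_i-\min\{t,1+3b\}+3\theta\big)_+\le M\theta,\tag{5}$$
$$z_i\le t+\theta\ell_i(y)\qquad(1\le i\le N).\tag{6}$$
Only (6) depends on $\omega$. Let $\mathcal K$ be the known body obtained by replacing (6) with $z_i\le t+2\theta$.

**Lemma 2.3.** *Let $\Delta=\sqrt N/d$. For every $\omega$,*
$$\mathbb B\subseteq\mathcal C_\omega\subseteq\mathcal K\subseteq(4+3b\sqrt N)\mathbb B,\qquad\mathcal K\subseteq\mathcal C_\omega+4a\theta\,\mathbb B\subseteq\mathcal C_\omega+\Delta\mathbb B.$$

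Call $\omega$ *positive* if
$$\Big|\sum_iu_i\Big|\le\frac{\sqrt N}{\alpha},\qquad\frac{8\sqrt N}\alpha\le\sum_i\sigma_i\le\frac{24\sqrt N}\alpha,$$
and *negative* if the same holds with $-\sigma_i$ in place of $\sigma_i$. Let $\pi_\omega$ be uniform on $\mathcal C_\omega$.

We also need an initial distribution. Draw $y$ uniformly from $[-1,1]$. Independently, draw $w$ with density proportional to $t^N1_{\{b/2\le t\le2b\}}$. Then draw the $z_i$ independently and uniformly from $[-t,t+\theta\ell_i(y)]$. Let $\tilde\mu_\omega$ be the resulting law, and let $\mu_\omega$ be $\tilde\mu_\omega$ conditioned on $\mathcal C_\omega$.

**Lemma 2.4.** *For every $\omega$, we have $\tilde\mu_\omega(\mathcal C_\omega)\ge0.995$ and $\mathrm{Cov}(\pi_\omega)\preceq10(1+b^2)I_d$. If $\omega$ is positive, then $\mathbb E_{\pi_\omega}y\ge1/2$. If $\omega$ is negative, then $\mathbb E_{\pi_\omega}y\le-1/2$. In both cases $\mu_\omega$ is a warm start.*

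### 2.2 Bounding the Information in a Projection

An index $i$ is *tight* at a point if the $i$-th constraint in (6) holds there with equality. A query $x^0$ is *distant* if $\delta_{\mathcal C_\omega}(x^0)>\rho$, where
$$\rho=\frac{\alpha b^2d}{32N^2}\le\frac{\theta}{4aM}.\tag{7}$$
The next lemma shows that a query selects at most $M$ candidate constraints. Unless the query is distant, many candidates can be tight together only if their offsets $u_i$ nearly line up.

**Lemma 2.5.** *Let $x^0=(y^0,z^0,w^0)$, and let $I$ be the set of indices tight at $\mathcal P_{\mathcal C_\omega}(x^0)$.*

*(i) The set $I$ is contained in $J(x^0)=\{i:\#\{j:z^0_j\ge z^0_i\}\le M\}$, and $|J(x^0)|\le M$.*

*(ii) If $x^0$ is not distant, there are affine functions $L_1,L_{-1}:\mathbb R\to\mathbb R$ such that $0\le L_{\sigma_i}(z^0_i)-u_i\le1/(4M)$ for all $i\in I$.*

Combining this with Lemma 2.4 gives the estimate from which all our lower bounds follow.

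**Proposition 2.6.** *Consider a randomized algorithm that receives a point from $\mu_\omega$ and makes projection queries to $\mathcal C_\omega$. Suppose that for every positive or negative $\omega$:*

- *its output law is accurate for $\pi_\omega$;*
- *with probability at least $0.99$, it makes at most $T$ queries, of which at most $T'$ are distant.*

*Then $T\log N+T'\sqrt N\ge cN$.*

### 2.3 Lower Bounds for Accurate Penalty Functions

We next build a penalty for which distant queries are useless. The construction applies to any two nested convex bodies.

**Lemma 2.7.** *Let $\mathcal C\subseteq\mathcal K\subseteq\mathcal C+\Delta\mathbb B$ be convex bodies. There is a penalty $S$ for $\mathcal C$ that satisfies Assumption 2.1 and has the following properties.*

*(i) The pair $(S(x),\nabla S(x))$ is a fixed function of $(\tau,x,\mathcal P_{\mathcal K}(x),\mathcal P_{\mathcal C}(x))$.*

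*(ii) On the open set $\{\delta_{\mathcal K}>4\Delta/\tau\}$, we have $S=\delta_{\mathcal K}^2$.*

We can now state our main result.

**Theorem 2.8.** *Let*
$$N_*=\min\left\{d,\ (\tau\Lambda d^2)^{2/5},\ (\tau R^2d^2)^{2/7}\right\}.$$
*There are absolute constants $c,C>0$ such that the following holds whenever $N_*\ge C$. If a sampler for the instances satisfying Assumptions 2.1 and 2.2 makes at most $T$ penalty queries in expectation on each of them, then*
$$T\ge\frac{c\,N_*}{\log N_*}.$$

**Remark 2.9.** For $\Lambda=20$ and $R=\infty$, the bound is $\tilde\Omega(\tau^{2/5}d^{4/5})$. For $R=7$, it is $\tilde\Omega(\tau^{2/7}d^{4/7})$. This does not contradict the PULMC bound of Gürbüzbalaban et al. (2024), which concerns the exact squared distance and a smooth boundary. It shows that their rate $\sqrt d$ cannot be extended to general convex bodies and general penalties, by PULMC or by any other method. For bodies of bounded covariance, no uniform guarantee can improve on a linear dependence on $d$ by more than a factor $\tilde{\mathcal O}(d^{1/5})$.

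Our analysis of the hard family is sharp up to the logarithm.

**Proposition 2.10.** *The parameter $\omega$ can be recovered with $N$ queries to the penalty that Lemma 2.7 assigns to $(\mathcal C_\omega,\mathcal K)$. It can also be recovered with $\mathcal O(\sqrt N)$ projection queries.*

In particular, fix $\tau$ and take the family used for the $d^{4/5}$ bound. Sampling from it takes $\tilde\Theta(d^{4/5})$ penalty queries, but only $\Theta(d^{2/5})$ exact projections.

### 2.4 Lower Bounds for the Squared Distance Penalty

The fast procedure in Proposition 2.10 queries points far from the body. Such queries are necessary.

**Theorem 2.11.** *Let $\varrho>0$, and suppose that $N_*=\min\{d,\sqrt{d/\varrho}\}\ge C$. Consider a sampler with projection queries for the bodies satisfying Assumption 2.2 with $\Lambda=20$ and $R=\infty$. Suppose that on each instance, with probability at least $0.99$, it makes at most $T$ queries, of which at most $T'$ are at distance more than $\varrho$ from $\mathcal C$. Then*
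$$T\ge cN_*/\log N_*\qquad\text{or}\qquad T'\ge c\sqrt{N_*}.$$

An accurate penalized target concentrates within distance $\tilde{\mathcal O}(1/d)$ of the body, which gives the following consequence.

**Corollary 2.12.** *Let $S=\delta_{\mathcal C}^2$ in (1). Choose $\delta$ so that $\mathrm{TV}(\pi_\delta,\pi)\le1/10$ for all the bodies in Theorem 2.11, and fix $q>0$. Suppose that a sampler makes $T$ projection queries, and that the law of each query point is at most $d^q\pi_\delta$. Then $T\ge c_q\,d/(\log d)^{5/4}$ for all sufficiently large $d$.*

The hypothesis says that the queries track $\pi_\delta$ up to a polynomial factor. We do not claim that every discretization of the Langevin dynamics has this property.

## 3. Conclusion

Sampling from a convex body through a smooth penalty can require $\tilde\Omega(d^{4/5})$ queries. This holds even when the penalty is nearly the squared distance, the covariance is bounded and a warm start is given. The loss relative to exact projections can be quadratic.

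Three questions remain open here. We have no matching upper bound for general bodies, so the optimal exponent may exceed $4/5$. Our argument does not go beyond $\sqrt d$ for exact projections at arbitrary points. Finally, our bodies have corners, so the results do not cover boundaries with dimension-free curvature bounds.

## Appendix A. Notations

The norm $\|\cdot\|$ is Euclidean, and $s_+=\max\{s,0\}$. For a set $A$, $|A|$ is its cardinality if $A$ is finite and its volume otherwise. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We write $\mathcal W_2$ for the 2-Wasserstein distance and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Pinsker's inequality states that $D\ge2\,\mathrm{TV}^2$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides logarithmic factors.

## Appendix B. Technical Lemmas

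In this appendix we fix a set $I_0\subseteq\{1,\dots,N\}$ and a deterministic algorithm that is told $(\omega_i)_{i\in I_0}$. For every $\omega$, it makes exactly $T$ projection queries, of which at most $T''$ are distant.

The *transcript* $\mathcal T_k$ records $(\omega_i)_{i\in I_0}$ and the first $k$ queries and projections. With each projection it also records the pairs $(i,\omega_i)$ for the indices tight there. An index is *exposed* if $\omega_i$ has been recorded.

For an exposed index, put $A_i^k=\{\omega_i\}$. For any other index, let $A_i^k\subseteq\Omega$ consist of the values for which the $i$-th constraint in (6) is strict at all $k$ projections. Let $X_i$ be the average of $\sigma$ over $(u,\sigma)\in A_i^T$. Finally, let $\mathbb P_0$ be the uniform law on $\Omega^N$.

**Lemma B.1.** *The set of parameters that produce a given transcript $\mathcal T_k$ is $\prod_iA_i^k$. Moreover, suppose that two parameters differ only in coordinate $j$, and that $j$ is unexposed after $k$ queries under both. Then they produce the same $\mathcal T_k$.*

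**Lemma B.2.** *Let $|F|\le M$, and let $(c_i)_{i\in F}$ be real numbers. Let $(u_i)_{i\in F}$ be independent with values in $M^{-1}\mathbb Z$, each value having probability at most $1/M$. Call $I\subseteq F$ aligned if some affine $L$ satisfies $0\le L(c_i)-u_i\le1/(4M)$ for all $i\in I$. For $m\ge2$, the probability that an aligned set of size $m$ exists is at most $M^2/m!$.*

**Lemma B.3.** *We have $\sum_{i=1}^N\mathbb E_0X_i^2\le|I_0|+CT\log N+4MT''$.*

## Appendix C. Technical Proofs

### Proof of Lemma 2.3

If $\|x\|\le1$, then $t\ge1/a\ge1+3b$ and $|z_i|\le1$, so (4)–(6) hold. Since $|\ell_i(y)|\le2$ for $|y|\le1$, we have $\mathcal C_\omega\subseteq\mathcal K$. On $\mathcal K$ we have $\|w\|\le2$, and (4) gives the outer radius.

Now let $x\in\mathcal K$. If $\|w\|\ge4a\theta$, shorten $w$ by $4a\theta$. This raises $t$ by $4\theta$, which preserves (4) and (5) and makes (6) hold.

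If $\|w\|<4a\theta$, then $t>2(1+3b)-4\theta$. By (5) and (3),
$$z_i\le1+3b+(M-3)\theta<t-2\theta.\tag{8}$$
So $x\in\mathcal C_\omega$ already, and no index is tight at $x$. Finally, $4a\theta\le16\alpha\sqrt N/d\le\Delta$. $\square$

### Proof of Lemma 2.4

We drop the subscript $\omega$. Let $\hat{\mathcal C}\supseteq\mathcal C$ be obtained by deleting (5) and the bound on $\|z\|$, and let $\tilde{\mathcal C}=\hat{\mathcal C}\cap\{t\le2b\}$. Write $\hat\pi$ and $\tilde\pi$ for the uniform laws on these sets. Under each of $\hat\pi$, $\tilde\pi$ and $\tilde\mu$, given $(y,w)$, the $z_i$ are independent and uniform on $[-t,t+\theta\ell_i(y)]$.

*The slack.* Under $\hat\pi$, the density of $t$ given $y$ is proportional to
$$(2-at)^{n-1}\prod_i(2t+\theta\ell_i(y)),\qquad b/2\le t\le2/a.$$
For $t\ge3b/2$, its logarithmic derivative is at most
$$-\frac{(n-1)a}{2}+\frac N{t-\theta}\le-\frac Nb+\frac{4N}{5b}=-\frac N{5b}.$$
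Hence $\hat\pi(t>3b/2+s)\le e^{-Ns/(5b)}$ for $s\ge0$. For large $N_0$, this gives $\hat\pi(t>2b)\le0.005$ and $\mathbb E_{\hat\pi}t^2\le4b^2$.

*The deleted constraints.* On $\tilde{\mathcal C}$ we have $|z_i|\le3b$, so the bound on $\|z\|$ holds. Also $\min\{t,1+3b\}=t$ there. Given $(y,w)$, each summand in (5) is at most $5\theta$ and is nonzero with probability at most $10\theta/b$. By Markov's inequality, (5) fails with conditional probability at most
$$\frac{50N\theta^2/b}{M\theta}\le50\alpha=0.005.$$
This proves $\tilde\mu(\mathcal C)\ge0.995$. It also gives
$$|\mathcal C\cap\tilde{\mathcal C}|\ge0.99\,|\hat{\mathcal C}|,\qquad\mathrm{TV}(\pi,\tilde\pi)\le0.01.\tag{9}$$

*The covariance.* Given $(y,w)$, the mean of $z$ has squared norm at most $N\theta^2\le b^2$, and each $z_i$ has variance at most $t^2$. Thus $\mathbb E_{\hat\pi}zz^\top\preceq5b^2I_N$. Since $|y|\le1$ and $\|w\|\le2$, every unit vector $v=(v_y,v_z,v_w)$ satisfies
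$$\mathbb E_{\hat\pi}\langle v,x\rangle^2\le\big(|v_y|+\sqrt5\,b\|v_z\|+2\|v_w\|\big)^2\le5(1+b^2).$$
By (9) we have $\pi\le2\hat\pi$, and the covariance bound follows.

*The mean.* On $\tilde{\mathcal C}$ we have $|\theta\ell_i(y)/(2t)|\le2\alpha/\sqrt N$. Using $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, we obtain
$$Q(y,t):=\sum_i\log\Big(1+\frac{\theta\ell_i(y)}{2t}\Big)=\frac\theta{2t}\Big(\sum_iu_i+y\sum_i\sigma_i\Big)+e(y,t),\qquad|e|\le4\alpha^2.\tag{10}$$
Under $\tilde\pi$, the density of $y$ given $w$ is proportional to $e^{Q(y,t)}$.

If $\omega$ is positive, then $\gamma=\theta\sum_i\sigma_i/(2t)\ge2$. The density proportional to $e^{\gamma y}$ on $[-1,1]$ has mean $\coth\gamma-1/\gamma\ge0.537$. The term $e$ changes this mean by less than $0.001$. By (9), passing to $\pi$ changes it by at most $0.02$. Hence $\mathbb E_\pi y\ge1/2$. The negative case is symmetric.

*The warm start.* If $\omega$ is positive or negative, (10) gives $|Q|\le26$. Since $d\tilde\mu/d\tilde\pi$ is proportional to $e^{-Q}$, it is at most $e^{52}$. By (9),
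$$\frac{d\mu}{d\pi}\le\frac{e^{52}\,|\mathcal C|}{0.995\,|\tilde{\mathcal C}|}\le e^{53}.\qquad\square$$

### Proof of Lemma 2.5

Write $p=(y,z,w)=\mathcal P_{\mathcal C_\omega}(x^0)$ and $t=t(w)$. Every $i\in I$ satisfies $z_i\ge t-2\theta$.

(i) Let $i\in I$ and $z_j^0\ge z_i^0$. We claim that $z_j\ge t-2\theta$. Otherwise $z_j<z_i$. Decrease $z_i$ and increase $z_j$ by the same small amount. Constraints (4) and (5) remain valid, because they are convex and symmetric in the coordinates of $z$. The constraints (6) also remain valid. The derivative of $\frac12\|p-x^0\|^2$ along this move is
$$(z_j-z_i)+(z^0_i-z^0_j)<0,$$
which contradicts the optimality of $p$.

Each $j$ with $z_j\ge t-2\theta$ contributes at least $\theta$ to (5), so there are at most $M$ such indices. Thus $i\in J(x^0)$. Applying the definition of $J(x^0)$ to its member with the smallest $z_i^0$ shows that $|J(x^0)|\le M$.

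(ii) We may assume $I\ne\emptyset$. Then $w\neq0$ by (8). The origin satisfies all constraints strictly, so the Karush–Kuhn–Tucker conditions hold: $x^0-p$ is a nonnegative combination of subgradients of the active constraints. Let $\lambda_i$ be the multipliers of (6), $\xi$ that of (5), and $\zeta$ that of $\frac12\|z\|^2\le\frac12(1+3b\sqrt N)^2$.

Every constraint function depends on $w$ only through $\|w\|$, and is nondecreasing in it. So every subgradient has a $w$-component that is a nonnegative multiple of $w$. For (6), that component is $w/(a\|w\|)$. By (7),
$$\sum_i\lambda_i\le a\|w^0-w\|\le a\rho\le\frac\theta{4M}.$$

For $i\in I$, the constraint $z_i\ge-t$ is inactive and the $i$-th summand of (5) is positive. The $z_i$-component of the optimality condition is therefore
$$z_i^0=(1+\zeta)z_i+\xi+\lambda_i.$$
Substituting $z_i=t+\theta(u_i+\sigma_iy)$ gives
$$\left(\frac{z_i^0-\xi}{(1+\zeta)\theta}-\frac t\theta-\sigma_iy\right)-u_i=\frac{\lambda_i}{(1+\zeta)\theta}\in\Big[0,\frac1{4M}\Big].$$
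The expression in parentheses defines $L_{\sigma_i}(z_i^0)$. $\square$

### Proof of Proposition 2.6

Let $\psi(x)$ be the coordinate $y$ clipped to $[-1,1]$. This function is $1$-Lipschitz and bounded by $1$. By accuracy and Lemma 2.4, the output $\hat x$ satisfies $\mathbb E\psi(\hat x)\ge0.3$ for positive $\omega$, and $\mathbb E\psi(\hat x)\le-0.3$ for negative $\omega$.

*Two modifications.* First, for every $\omega\in\Omega^N$, stop the algorithm with output $0$ before a $(T+1)$-st query, or just after a $(T'+1)$-st distant query. Pad shorter runs with queries at the origin. Second, draw the starting point from $\tilde\mu_\omega$ instead of $\mu_\omega$. For positive or negative $\omega$, these changes move the output law by at most $0.015$ in TV. The two bounds become $0.27$ and $-0.27$.

*Generating the starting point.* Draw $(y,w)$ as in the definition of $\tilde\mu_\omega$, and draw each $z_i$ uniformly from $[-t,t+2\theta]$. Let $I_0=\{i:z_i>t-2\theta\}$. For $i\in I_0$, look up $\omega_i$. If $z_i$ violates (6), redraw it uniformly from $[-t,t+\theta\ell_i(y)]$. The result has law $\tilde\mu_\omega$. The set $I_0$ is independent of $\omega$, and
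$$\mathbb E|I_0|\le4N\theta/b=4\alpha\sqrt N.$$

Collect all the randomness of this procedure and of the algorithm in a seed independent of $\omega$. For each seed, we are in the setting of Appendix B with $T''=T'+1$.

*Three priors.* Let $\beta=16/(\alpha\sqrt N)$, which is at most $1/2$ for large $N_0$. Define $\mathbb P_\pm$ like $\mathbb P_0$, except that each $\sigma_i$ has mean $\pm\beta$. By Chebyshev's inequality, $\omega$ is positive under $\mathbb P_+$, and negative under $\mathbb P_-$, with probability at least $1-2\alpha^2$. Hence
$$\mathbb E_+\psi(\hat x)-\mathbb E_-\psi(\hat x)\ge1/2.$$

Let $\mathbb Q_0$ and $\mathbb Q_\pm$ be the corresponding joint laws of the seed and $\mathcal T_T$. These two objects determine $\hat x$, so $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\ge1/4$. For one of the two signs, $\mathrm{TV}(\mathbb Q_0,\mathbb Q_\pm)\ge1/8$. Pinsker's inequality then gives $D(\mathbb Q_0\|\mathbb Q_\pm)\ge1/32$.

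By Lemma B.1,
$$\frac{d\mathbb Q_\pm}{d\mathbb Q_0}=\prod_i(1\pm\beta X_i),\qquad\mathbb E_0X_i=\mathbb E_0\sigma_i=0.$$
Since $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$, we have $D(\mathbb Q_0\|\mathbb Q_\pm)\le\beta^2\sum_i\mathbb E_0X_i^2$. Averaging Lemma B.3 over the seed yields
$$\frac{\alpha^2N}{8192}=\frac1{32\beta^2}\le4\alpha\sqrt N+CT\log N+4M(T'+1).$$
For large $N_0$, the terms $4\alpha\sqrt N+4M$ are at most half of the left side. The claim follows. $\square$

### Proof of Lemma 2.7

Let $\phi$ be the convolution of $s\mapsto\max\{1-\tau,s\}$ with the symmetric triangular density on $[-\tau/2,\tau/2]$. Then $\phi$ is convex and $C^2$, with
$$\phi(s)\ge\max\{1-\tau,s\},\qquad0\le\phi'\le1,\qquad0\le\phi''\le2/\tau.$$
Moreover, $\phi(s)=1-\tau$ for $s\le1-3\tau/2$, and $\phi(s)=s$ for $s\ge1-\tau/2$.

Put $U=\delta_{\mathcal C}^2$ and $V=\delta_{\mathcal K}^2\le U$. Define $S=0$ on $\mathcal C$. Outside $\mathcal C$, define
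$$S=U\phi(s),\qquad s=V/U\in[0,1].$$
Then $(1-\tau)U\le S\le U$, so $\nabla S=0$ on $\mathcal C$. Outside $\mathcal C$, let $g=x-\mathcal P_{\mathcal C}(x)$ and $h=x-\mathcal P_{\mathcal K}(x)$. We have
$$\tfrac12\nabla S=\phi(s)g+\phi'(s)(h-sg),\tag{11}$$
which proves (i).

Since $\mathcal P_{\mathcal C}(x)\in\mathcal K$, the optimality of $\mathcal P_{\mathcal K}(x)$ gives $\langle h,g\rangle\ge\|h\|^2=V$. Therefore
$$\|h-sg\|^2\le V-2sV+s^2U=s(1-s)U.\tag{12}$$
Both $\phi'(s)$ and $\phi''(s)$ vanish unless $1-s\le3\tau/2$. By (11) and (12),
$$\big\|\tfrac12\nabla S-g\big\|\le\big(\tau+\sqrt{3\tau/2}\big)\sqrt U\le2\sqrt\tau\,\delta_{\mathcal C}.$$
This is the second inequality of Assumption 2.1. It also shows that $\nabla S$ is continuous on $\mathbb R^d$.

The functions $U$ and $V$ are convex and $2$-smooth. Hence $\nabla S$ is locally Lipschitz outside $\mathcal C$, and almost everywhere there,
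$$\nabla^2S=(\phi-s\phi')\nabla^2U+\phi'\,\nabla^2V+\frac{4\phi''}{U}(h-sg)(h-sg)^\top.$$
The first two coefficients are nonnegative. By convexity of $\phi$, their sum $\phi+(1-s)\phi'$ is at most $\phi(1)=1$. By (12), the last term has norm at most $12$. Thus $0\preceq\nabla^2S\preceq14I_d$ almost everywhere, and $S$ is convex and $14$-smooth on every ball disjoint from $\mathcal C$.

A line meets $\mathcal C$ in an interval, possibly empty, on which $\nabla S=0$. Since $\nabla S$ is continuous, $S$ is convex and $14$-smooth on $\mathbb R^d$.

Finally, suppose $\delta_{\mathcal K}>4\Delta/\tau$. Since $\delta_{\mathcal K}\le\delta_{\mathcal C}\le\delta_{\mathcal K}+\Delta$, we have $s\ge1-2\Delta/\delta_{\mathcal C}>1-\tau/2$. Hence $S=V$, which proves (ii). $\square$

### Proof of Theorem 2.8

Set
$$N=\lfloor c_1N_*\rfloor,\qquad b=\min\Big\{\sqrt{\Lambda/20},\ \frac R{7\sqrt N}\Big\}.$$
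We have $N^{5/2}\le c_1^{5/2}\tau\Lambda d^2$ and $N^{7/2}\le c_1^{7/2}\tau R^2d^2$. For a small absolute constant $c_1$, it follows that $N\le d/24$ and
$$N^{5/2}\le\frac{\alpha\tau b^2d^2}{160}.\tag{13}$$
Inequality (13) implies $b\ge8N/d$, so (2) holds once $N_*\ge C$. Also, (13) is equivalent to $5\Delta/\tau\le\rho$.

By Lemmas 2.3 and 2.4, every $\mathcal C_\omega$ satisfies Assumption 2.2. Equip it with the penalty of Lemma 2.7 for the pair $(\mathcal C_\omega,\mathcal K)$.

We simulate a penalty query at $x$ as follows. If $\delta_{\mathcal K}(x)>4\Delta/\tau$, the answer depends only on the known body $\mathcal K$. Otherwise, one projection query determines the answer. This query is not distant, because $\delta_{\mathcal C_\omega}(x)\le5\Delta/\tau\le\rho$.

By Markov's inequality, the sampler makes at most $100T$ queries with probability at least $0.99$. Proposition 2.6 with $T'=0$ gives $100\,T\log N\ge cN$. $\square$

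### Proof of Proposition 2.10

*Penalty queries.* Choose $w^0$ with $t(w^0)=b$, and query $x^0=(0,(b+2\theta)e_i,w^0)$. This point lies in $\mathcal K\setminus\mathcal C_\omega$. By (11), $\nabla S(x^0)=2(1-\tau)(x^0-p)$, so we learn $p=(y,z,w)=\mathcal P_{\mathcal C_\omega}(x^0)$.

By Lemma 2.3, $\|x^0-p\|\le4a\theta$. Hence $|y|<1$, $\|z-z^0\|\le4\theta$ and $|t(w)-b|\le4\theta$. The left side of (5) is then at most $13\theta<M\theta$, and the $i$-th constraint in (6) is the only active constraint. Thus $x^0-p$ is a positive multiple of $(-\theta\sigma_i,e_i,w/(a\|w\|))$. This determines $\sigma_i$, and equality in (6) determines $u_i$.

*Projection queries.* Let $|I|\le M/5$, and query $(\pm Y,\ b\sum_{i\in I}e_i,\ Ye_1)$ for a large $Y$. Consider the point with $y=\pm1$, $w=(2-ab/2)e_1$, and
$$z_i=b/2+\theta(u_i\pm\sigma_i)\quad(i\in I),\qquad z_i=0\quad(i\notin I).$$
It is feasible, since $t=b/2$ and each $i\in I$ contributes at most $5\theta$ to (5).

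It also satisfies the optimality conditions, with $\lambda_i=b-z_i\in(0,b)$ for $i\in I$. Indeed, the required multipliers of $|y|\le1$ and $t\ge b/2$ are nonnegative once $Y\ge2+Mb(\theta+1/a)$. So this point is the projection. The two queries reveal $\omega_i$ for all $i\in I$, and $\mathcal O(\sqrt N)$ such sets cover all indices. $\square$

### Proof of Theorem 2.11

Take $b=1$ and $N=\lfloor c_1N_*\rfloor$. For small $c_1$, condition (2) holds and $\rho=\alpha d/(32N^2)\ge\varrho$. By Lemmas 2.3 and 2.4, the bodies $\mathcal C_\omega$ satisfy Assumption 2.2. Proposition 2.6 gives $T\log N+T'\sqrt N\ge cN$, so one of the two terms is at least $cN/2$. $\square$

### Proof of Corollary 2.12

For $\mathcal C=\mathbb B$, the outer shell of width $\sqrt\delta$ shows that $\pi_\delta(\mathbb B)\le(1+d\sqrt\delta/e)^{-1}$. The assumption on $\delta$ therefore forces $\delta\le d^{-2}$.

For any $\mathcal C\supseteq\mathbb B$, we have $|\{\delta_{\mathcal C}\le r\}|\le|(1+r)\mathcal C|\le e^{dr}|\mathcal C|$. For $\varrho\ge2d\delta$, Fubini's theorem gives
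$$\pi_\delta(\delta_{\mathcal C}>\varrho)\le\int_\varrho^\infty\frac{2r}\delta e^{dr-r^2/\delta}\,dr\le2e^{-\varrho^2/(2\delta)}.$$
Choose $\varrho=\sqrt{2(q+2)\log d}\,/d$, so that the right side is at most $2d^{-q-2}$.

We may assume $T\le d$. With probability at least $1-2/d$, all queries are then within distance $\varrho$ of $\mathcal C$. Theorem 2.11 with $T'=0$ gives the claim. $\square$

### Proof of Lemma B.1

A parameter that produces $\mathcal T_k$ belongs to $\prod_iA_i^k$ by definition. Conversely, let $\omega$ produce $\mathcal T_k$, and let $\omega'\in\prod_iA_i^k$.

Suppose that the two runs agree before some query $x^0$, and let $p=\mathcal P_{\mathcal C_\omega}(x^0)$. The parameters agree on the indices tight at $p$, and all other constraints in (6) are strict at $p$ under both. So $\mathcal C_\omega$ and $\mathcal C_{\omega'}$ coincide near $p$. A local minimizer of a convex problem is global, so $p=\mathcal P_{\mathcal C_{\omega'}}(x^0)$, with the same tight indices. The first claim follows by induction.

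For the second claim, suppose that $j$ is not tight at the projection of a common query under either parameter. Both projections then equal the projection onto the body with the $j$-th constraint in (6) deleted. That body is the same for both parameters, and induction applies again. $\square$

### Proof of Lemma B.2

Fix a set $I$ of size $m$. Choose distinct $i,i'\in I$ at which $c_i$ is smallest and $c_{i'}$ is largest. For every other $j\in I$, write $c_j=\vartheta_jc_i+(1-\vartheta_j)c_{i'}$ with $\vartheta_j\in[0,1]$. If $I$ is aligned, then
$$|u_j-\vartheta_ju_i-(1-\vartheta_j)u_{i'}|\le\frac1{4M}.$$
Given $u_i$ and $u_{i'}$, this leaves at most one value for $u_j$. So $I$ is aligned with probability at most $M^{-(m-2)}$. There are at most $M^m/m!$ choices of $I$. $\square$

### Proof of Lemma B.3

Say that $j\notin I_0$ is a *fresh hit* at step $k$ if it is first exposed at that step and $|A_j^{k-1}|\ge|\Omega|/2$. Let $H$ be the total number of fresh hits.

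*Posterior means are controlled by fresh hits.* Fix $j\notin I_0$, and condition on all $\omega_i$ with $i\ne j$. Let $G_k$ be the set of values of $\omega_j$ for which $j$ is unexposed after $k$ queries. Then $\Omega=G_0\supseteq G_1\supseteq\cdots\supseteq G_T$. By Lemma B.1, $A_j^k=G_k$ whenever $\omega_j\in G_k$.

Put $r=1-|G_T|/|\Omega|$. The sum of $\sigma$ over $\Omega$ is zero, so its sum over $G_T$ has absolute value at most $r|\Omega|$. Conditionally, therefore,
$$\mathbb E_0X_j^2\le\mathbb E_0|X_j|\le2r.$$

Let $k^*$ be the first $k$ with $|G_k|<|\Omega|/2$, or $k^*=T$ if there is none. The index $j$ is a fresh hit exactly when $\omega_j\notin G_{k^*}$. This has conditional probability at least $\min\{r,1/2\}\ge r/2$. Removing the conditioning and summing over $j$, we obtain
$$\sum_j\mathbb E_0X_j^2\le|I_0|+4\,\mathbb E_0H.\tag{14}$$

*Counting fresh hits.* Condition on $\mathcal T_{k-1}$, which determines the next query $x^0$. Let $F$ be the set of unexposed $i\in J(x^0)$ with $|A_i^{k-1}|\ge|\Omega|/2=2M+1$. By Lemma 2.5(i), $|F|\le M$, and $F$ contains all fresh hits at step $k$.

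By Lemma B.1, the $\omega_i$ are conditionally independent and uniform on the sets $A_i^{k-1}$. For $i\in F$, each value of $u_i$ therefore has probability at most $2/(2M+1)\le1/M$.

Apply Lemma B.2 with $c_i=z_i^0$ and $m=\lceil3\log_2M\rceil+1$. Since $m!\ge2^{m-1}\ge M^3$, an aligned set of size $m$ exists with probability at most $1/M$. If there is no such set and $x^0$ is not distant, Lemma 2.5(ii) allows at most $m-1$ fresh hits of each sign. In every case there are at most $M$ fresh hits.

The conditional expected number of fresh hits at step $k$ is thus at most
$$2(m-1)+1+M\,\mathbb P_0(x^0\text{ is distant}\mid\mathcal T_{k-1}).$$
Summing over $k$ gives $\mathbb E_0H\le2mT+MT''$. Together with (14), this proves the lemma. $\square$
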